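# A SHORT PROOF OF THOMPSON'S THEOREM ON THE RECURSIVE METHOD FOR ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thompson's recursive method solves an $n\times n$ assignment problem with nonnegative entries by introducing one row at a time. His theorem says that when row $k$ enters, one backshift gives an optimal assignment and at most $k$ zero shifts give a basic optimal dual solution, with no row dual rising and no column dual falling.

We prove this by regarding each row as an edge between two of its highest bidders. The backshift becomes a change of root, dual feasibility holds by definition, and the two dual phases become one loop. No perturbation or nondegeneracy assumption is needed, only the convention that ties go against the dummy column. We also show that the total of $(n+2)(n-1)/2$ zero shifts is attained for every $n$.

**Key Words:** Assignment problems, Recursive method, Linkage trees, Buyer surplus.

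## 1. Introduction

The recursive method of Thompson [12] treats the rows of an assignment problem as sellers who enter a market in turn, and the columns as buyers. Each new good is sold at once to its highest bidder, and the dual variables are adjusted afterwards. The main result of [12], given there as Theorems 1 and 2, is that the sale is optimal and that the adjustment for the $k$th seller takes at most $k$ steps.

This paper gives a short, self-contained proof. Thompson prices the new good at the second highest bid. This can violate a dual constraint, so his duality proof that the sale is optimal has to wait for a repair in two phases. We define every price to be the highest bid. The dual solution is then always feasible, the sale is optimal by inspection, and the adjustment is one loop with one invariant. We then check that his two phases are a run of this loop, so the theorem is proved for his own algorithm.

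The ingredients have earlier sources. Trees whose vertices are columns and whose edges are rows are the linkage trees of Sturmfels and Zelevinsky [11]; see also Richter-Gebert, Sturmfels and Theobald [10] and Caracciolo, Sicuro and Sportiello [4]. Our argument for Theorem 1 appears, for restoring one deleted row of a square matrix, in [5, Section 5]. Eliminating one family of dual variables by taking maxima is standard, as in Bertsekas [3]. Changing duals uniformly until a new tie appears is the step of Kuhn's Hungarian method [8], and cutting and reattaching subtrees is used by Balinski [2] and Akgül [1] as well as by Thompson. The maximality argument in Lemma 1 is the usual one, found for instance in Kern, Manthey and Uetz [7]; its economic meaning is studied by Leonard [9]. What is offered here is the reduction of Thompson's whole method to one loop on the column forest, and the resulting proof.

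## 2. Notation and Preliminary Results

Let $c_{ij}\ge 0$ for $1\le i,j\le n$. Add a dummy column with $c_{i,n+1}=0$, and put $J=\{1,\dots,n+1\}$. For $k\le n$, problem $P_k$ asks for an *assignment*, that is, an injection $\sigma:\{1,\dots,k\}\to J$, maximizing $\sum_i c_{i\sigma(i)}$. Its dual is

$$\text{Minimize }\sum_{i\le k}u_i+\sum_{j\in J}v_j\quad\text{subject to}\quad u_i+v_j\ge c_{ij},\quad v_j\ge0. \tag{1}$$

We call $u_i$ a *price* and $v_j$ a *surplus*. In [12] the constraints $v_j\ge0$ come from a dummy row with zero entries and price zero, which supplies the unassigned columns. A feasible dual solution is *basic* if its tight cells, including those of the dummy row, contain a spanning tree on the rows and columns. Thompson also requires the dummy column to be unassigned and to have surplus zero. A tie rule will ensure this at the end of Section 5; until then that column is treated like any other.

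Every assignment $\sigma$ and feasible $(u,v)$ satisfy

$$\sum_i c_{i\sigma(i)}\le\sum_i\,(u_i+v_{\sigma(i)})\le\sum_i u_i+\sum_j v_j. \tag{2}$$

Equality holds throughout exactly when the assigned cells are tight and $v$ vanishes on the unassigned columns. In that case both solutions are optimal.

Given $v\ge0$, we *define* the bids and prices by

$$b_{ij}=c_{ij}-v_j,\qquad u_i=\max_{j\in J}b_{ij}. \tag{3}$$

Thus $(u,v)$ is always feasible. Column $j$ *leads* row $i$ if $b_{ij}=u_i$, that is, if cell $(i,j)$ is tight.

**Definition.** A *tie forest of order $k$* is a vector $v\ge0$ together with a rooted forest on the vertex set $J$, having $k$ edges labelled $1,\dots,k$, such that

(a) both ends of edge $i$ lead row $i$;

(b) $v_j=0$ at every root $j$.

The end of an edge nearer the root is the *father*, and the other is the *son*. The forest assigns row $i$ to the son end of edge $i$, so the unassigned columns are the roots.

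**Lemma 1.** *In a tie forest of order $k$, the assignment $\sigma$ is optimal for $P_k$ and $(u,v)$ is a basic optimal dual solution. Every optimal dual solution $(u',v')$ has $v'\le v$.*

**Proof.** By (a) and (b), equality holds in (2). Placing row $i$ as a node in the middle of edge $i$, and joining the roots to the dummy row, gives a spanning tree of tight cells.

Equality in (2) also holds for $\sigma$ and $(u',v')$. Hence $v'=0=v$ at the roots. If edge $i$ has father $f$ and son $j$, then $u'_i+v'_j=c_{ij}$ and $u'_i+v'_f\ge c_{if}$, so

$$v'_j-v'_f\le c_{ij}-c_{if}=v_j-v_f.$$

Descending from the roots gives $v'\le v$. ∎

The spanning tree in this proof is Thompson's basis tree, in which each real row has one son. Conversely, his optimal basis tree becomes a tie forest when the dummy row is deleted and each real row is replaced by an edge.

## 3. Outline of the Recursive Method

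The method starts with the tie forest of order $0$, in which $v=0$ and every column is a root. Stage $k$, for $k=1,\dots,n$, receives a tie forest of order $k-1$. Step A finds an optimal assignment for $P_k$, and Step B builds a tie forest of order $k$ with that assignment. Theorems 1 and 2 below correspond to the theorems with the same numbers in [12].

## 4. Recursive Step A

**Step A (backshift).** Choose a column $\ell$ that leads row $k$, and make it the root of its tree. Put $\sigma(k)=\ell$. For $i<k$, let $\sigma(i)$ be the end of edge $i$ that is now the son.

Changing the root exchanges fathers and sons on the path from $\ell$ to the old root, exactly as in Thompson's backshift.

**Theorem 1.** *The assignment $\sigma$ is optimal for $P_k$.*

**Proof.** Neither $v$ nor any edge has changed, so every row is assigned to a column that leads it. These columns are distinct. The unassigned columns are the roots of the other trees, where $v=0$. Hence equality holds in (2). ∎

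## 5. Recursive Step B

Row $k$ still needs an edge. Call a column *inside* if it is currently in the tree rooted at $\ell$, and *outside* otherwise. Row $i\le k$ is on the same side as $\sigma(i)$. There are $k-1$ edges, so at most $k$ columns are inside and at least one is outside.

**Step B.** Repeat the following round.

1. *(Increase.)* Find a cell $(r,s)$ attaining
$$\lambda=\min\{u_i-b_{ij}: i\text{ inside},\ j\text{ outside}\}, \tag{4}$$
and add $\lambda$ to the surplus of every inside column.
2. *(Zero shift.)* If $r<k$, delete edge $r$. Make $\sigma(r)$ a son of $s$ by a new edge labelled $r$. If $r=k$, stop.

**Theorem 2.** *Step B stops after at most $k$ zero shifts with a tie forest of order $k$ whose assignment is $\sigma$. Its dual solution is therefore basic and optimal, and maximizes every surplus among optimal dual solutions. During the step no surplus falls and no price rises.*

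**Proof.** By (3), $\lambda\ge0$. So no surplus falls, and hence no bid or price rises.

The invariant is that *both ends of edge $i$ lead row $i$, and $\ell$ leads row $k$.* These leaders lie on the same side as their row. An increase lowers all inside bids by $\lambda$ and leaves all outside bids unchanged. An outside leader therefore remains a leader. So does an inside leader of an inside row, since by (4) it was at least $\lambda$ ahead of every outside bid. After the increase $s$ ties with $\sigma(r)$ in row $r$, so the new edge also joins two leaders.

A zero shift moves $\sigma(r)$ and its descendants to an outside tree. It creates no cycle and keeps every $\sigma(i)$ at the son end of its edge. At least one of the at most $k$ inside columns leaves in each round, while $\ell$ stays until $r=k$. Thus the step stops within $k$ rounds. The roots that remain were never inside, so their surpluses are still zero. We have a tie forest, and Lemma 1 applies. ∎

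### Thompson's two phases

Thompson stores the prices of rows $i<k$ and subtracts each increase from those inside. For row $k$ he stores a price $p$, initially the second highest bid $\max_{j\ne\ell}b_{kj}$. He then proceeds as follows.

**B1.** Run the loop with $p$ in place of $u_k$, subtracting each increase from $p$. When $r=k$, make the increase, postpone the shift $(k,s)$, and go to B2.

**B2.** Keep $p$ fixed. Let $\lambda^*=b_{k\ell}-p$, and let $\lambda'$ be the minimum (4) over rows $i<k$ only, or $\infty$ if none is inside. If $\lambda'<\lambda^*$, make that increase and its shift, and repeat B2. Otherwise increase by $\lambda^*$, make the postponed shift, and stop.

(This follows the prose and the worked example of [12]. The displayed subroutines there reverse the signs of $\lambda$ and $\lambda^*$, and name the outside columns in DUAL.)

**Lemma 2.** *B1 and B2 are a run of Step B in which one increase is made in two nonnegative parts. The price $p$ never rises and ends at $u_k$. Hence Theorem 2 holds for them.*

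**Proof.** As in the proof of Theorem 2, an increase by any $t\in[0,\lambda]$ lowers the inside prices (3), and so every term of (4), by $t$. It leaves the outside prices fixed. We now argue by induction along the run, maintaining that the stored prices for $i<k$ agree with (3) and that

$$b_{kj}\le p\le b_{k\ell}=u_k\qquad(j\ne\ell). \tag{5}$$

These conditions hold initially and make each increase nonnegative. In B1, $p$ falls with the inside bids and never passes an outside bid. In B2, no bid rises and $b_{k\ell}$ never passes $p$. So (5) persists.

Using $p$ for $u_k$ can only lower the terms of (4) in row $k$. A round of B1 with $r<k$ is therefore a round of Step B. The last increase of B1 is at most the minimum (4), and is the first part of the next increase of Step B. From then on $b_{ks}=p$ for the postponed cell $(k,s)$, because $s$ is outside. By (5), the least term of (4) in row $k$ is $u_k-p=\lambda^*$, attained at $s$. Thus B2 selects the minimum (4), with ties going to $(k,s)$, and it stops with $u_k=p$. ∎

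### The dummy column

In choosing $\ell$ and $s$, break ties against column $n+1$. While that column is an isolated root, any other root with surplus zero bids at least as much in every row, because $c_{ij}\ge0$. Stage $k$ begins with $n+2-k$ roots. So such a rival exists when $\ell$ is chosen, and for $k<n$ one exists outside whenever $s$ is chosen. The dummy column thus stays isolated until Step B of stage $n$, and it remains a root throughout. It is unassigned and has surplus zero, as Thompson's formulation requires.

## 6. Solution of an Example

The example of [12], with its dummy column, is

$$\begin{pmatrix}15&14&17&0\\19&22&20&0\\17&21&14&0\end{pmatrix}.$$

After two stages $v=(0,3,2,0)$, edge 1 joins columns 1 and 3, and edge 2 joins columns 1 and 2. The bids for row 3 are $(17,18,12,0)$, so $\ell=2$. Rooting the tree there assigns rows $1,2,3$ to columns $3,1,2$. The value is $57$, and the prices $(15,19,18)$ together with $v$ already prove it optimal. Step B takes three rounds.

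| $\lambda$ | $(r,s)$ | new $v$ | new $u$ |
|---|---|---|---|
| 15 | $(1,4)$ | $(15,18,17,0)$ | $(0,4,3)$ |
| 1 | $(2,3)$ | $(16,19,17,0)$ | $(0,3,2)$ |
| 1 | $(3,1)$ | $(16,20,17,0)$ | $(0,3,1)$ |

These are the shifts and the final solution in Figure 6 of [12].

## 7. Worst Case Analysis

Thompson counts the single round of stage 1 as part of an "easy backshift". With that convention, Theorem 2 bounds the total number of zero shifts by

$$2+3+\dots+n=\frac{(n+2)(n-1)}2. \tag{6}$$

This is his bound (21), which his abstract rounds to $n^2/2$. He found by computation that $c_{ij}=ij$ attains it for $n=100$. The following supplement covers all $n$.

**Theorem 3.** *For $c_{ij}=ij$, stage $k$ takes exactly $k$ rounds, so (6) is attained.*

**Proof.** Rename the dummy column $0$, and put $d_j=v_j-v_{j-1}$, so that $b_{ij}-b_{i,j-1}=i-d_j$. Let $m=n-k$. Assume that at the start of stage $k$ we have $d_j=\max(0,j-m-1)$ and edge $i$ joins $m+i$ to $m+i+1$. This is true for $k=1$. The bids in row $k$ increase strictly, so $\ell=n$ and $\sigma(i)=m+i$.

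We claim that round $t$ raises $d_{m+t}$ from $t-1$ to $t$ and makes $m+t$ a son of $m+t-1$. Suppose the earlier rounds behaved this way. Then the inside columns form the path $m+t,\dots,n$, rooted at $n$. For each inside row $i\ge t$, the unique best outside column is $m+t-1$, whose bid trails that of $\sigma(i)$ by $1+2+\dots+(i-t+1)$. Hence $\lambda=1$ and $(r,s)=(t,m+t-1)$, which proves the claim. The stage ends at $t=k$, in the state assumed for stage $k+1$. ∎

## 8. Comparisons with Other Proofs

The only earlier proof of this theorem known to us is Thompson's. The table shows what takes the place of each part of it.

| Assertion | In [12] | Here |
|---|---|---|
| Form of the basis | Perturbation and a crossing-out argument (Lemmas 1, 2) | Each row is an edge |
| Maximum surplus | Duality theorem for the perturbed problem (Lemma 3) | One inequality per edge |
| Optimality of the backshift | Telescoping sum (Lemma 4) with an economic argument, or appeal to all of Step B | Equality in (2), with $v$ unchanged |
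| Dual feasibility | Lost in Step A and restored in two phases | Holds by (3) |

One could also reach optimal solutions by the Hungarian method [8] or by shortest augmenting paths [6]. If only an optimal assignment is wanted, those arguments are about as short as ours. Their dual solutions, however, need not be basic or maximize surplus. The compact treatment in [7] obtains maximum surplus by following the Hungarian method with a second procedure, which has its own feasibility and termination arguments. The assertions about backshifts and zero shifts would then still have to be proved. The sequential method of [1] maintains bases, but it is a dual simplex method and its bound counts its own pivots.

Here one loop supplies the basis, the maximum surpluses, the monotonicity and the count. No search for an augmenting path occurs, and no theorem on matchings, shortest paths or linear programming is invoked.

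## 9. Conclusions

The recursive method maintains a forest in which every seller joins two of its highest bidders. Moving a root admits a new seller optimally, and raising the surpluses on that tree supplies the new seller's edge. These two facts give Thompson's theorem, and his count of zero shifts is exact in the worst case.
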